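\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\lo}{lo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}

\title{Fairness Through Learned Awareness:\\ Every Similarity Metric Has a Learnable Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual fairness requires a similarity metric, and an arbitrary metric cannot be learned from a bounded number of expert judgments. We show that it can always be \emph{replaced}. For every metric $d$ and finite hypothesis class $\F$, a sample of $O(\log|\F|)$ random distances suffices to learn an explicit \emph{surrogate metric} $\rho$ with two properties. First, $\rho\le c\cdot d+\tau$ on all but an $\eps$-fraction of pairs, so every classifier that is fair for $\rho$, however complex, respects this bound on those pairs. Second, every member of $\F$ that is fair for $d$ becomes exactly fair for $\rho$ once an $\eps$-fraction of its predictions are changed. This holds for every stretch $c\ge1$ and all constants $\tau,\eps>0$.

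We also characterize the dependence on $\eps$. At stretch $3$ it is polynomial, and with metric queries the problem reduces in polynomial time to agnostic learning. Below stretch $3$, for small $\tau$, it is superpolynomial. It is polynomially equivalent to the optimal bound in the triangle removal lemma when $2\le c<3$, and to the optimal bound for removing cycles of length at most $k$ when $\frac{k+1}{k-1}\le c<\frac{k}{k-2}$.
\end{abstract}

\section{Introduction}

Lenders, employers and advertisers build their own predictors, with their own data and objectives. A regulator who wants these predictors to be fair cannot train them all. It needs a rule that it can publish once and then enforce.

The ``fairness through awareness'' framework of Dwork \emph{et al.}~\cite{fta} provides such a rule. The regulator publishes a metric $d$ on individuals, and a predictor $f$ is \emph{$d$-fair} if
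\[
|f(x)-f(x')|\le d(x,x')\qquad\text{for all individuals }x,x'.
\]
Each vendor may optimize any objective, by any method, under these constraints, and a single violating pair proves that a vendor has broken the rule. The obstacle is that nobody can write $d$ down. Experts may be able to judge a given pair, but their judgments need not follow any simple function of the recorded features.

Kim, Reingold and Rothblum~\cite{krr} asked what remains possible when $d$ is arbitrary and only a small sample of its values is available. Their answer, metric multifairness, constrains averages over a prespecified collection of sets of pairs, and their algorithm returns one predictor for one loss. Other approaches to unrestricted metrics also produce predictors rather than a metric \cite{ry,jung,bjw}. The works that do learn a metric from few judgments assume that it has a parametric form \cite{gillen,mukherjee,olson}, or that its balls are learnable \cite{ilvento}. This leaves a basic question. \emph{Can a regulator who has seen only a few values of an arbitrary metric still publish a metric that does the same job?}

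We show that it can. A fairness metric has two jobs: it should forbid unfair predictors, and it should permit the fair predictors that vendors might want to use. We ask the published metric to do the first for \emph{all} predictors, and the second for a benchmark class $\F$, such as all circuits of a given size. The computational bound, which in \cite{krr} limits who is protected, now limits only the utility that is promised. We call such a metric a \emph{surrogate}, and prove three results.

\begin{itemize}
\item Every metric has a surrogate that can be learned from $O(\log|\F|)$ random distances, even with no multiplicative stretch. The hidden constant depends only on the accuracy parameters, and the surrogate is computed from a bounded number of members of $\F$ (Section~\ref{sec:learning}).
\item If distances may be stretched by a factor of $3$, the sample size is polynomial. With metric queries, a surrogate is found in polynomial time from any agnostic learner for the level sets of $\F$ (Section~\ref{sec:agnostic}).
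\item The factor $3$ is a sharp threshold. Below it, the sample complexity is superpolynomial, and it is equivalent to the quantitative form of a graph removal lemma. The stretch determines which cycles must be removed (Theorem~\ref{thm:main} and Section~\ref{sec:hardness}).
\end{itemize}

\section{Setting and surrogate metrics}

\paragraph{Notation.}
Let $\X$ be a finite, arbitrarily large universe of individuals, and let $\mu$ be a distribution on $\X$ with full support. Probabilities over pairs refer to $\mu^2=\mu\times\mu$. A \emph{metric} is a symmetric function $\X\times\X\to[0,1]$ that vanishes on the diagonal and satisfies the triangle inequality; distinct individuals may be at distance zero. A \emph{hypothesis} is a function $f:\X\to[0,1]$. It induces the metric $d_f(x,x')=|f(x)-f(x')|$, and it is $d$-fair when $d_f\le d$ everywhere. Throughout, $\F$ is a finite class of hypotheses, $\eps\in(0,1)$ is an error parameter, and $\beta\in(0,1/3]$ is a failure probability.

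\subsection{Surrogate metrics}

\begin{definition}[Surrogate metric]
Let $c\ge1$ and $\tau>0$. A metric $\rho$ is a \emph{$(c,\tau,\eps)$-surrogate} for $d$ with respect to $\F$ if it is
\begin{itemize}
\item \emph{sound:} $\Pr[\rho(x,x')>c\cdot d(x,x')+\tau]\le\eps$; and
\item \emph{complete:} for every $d$-fair $f\in\F$ there is a $\rho$-fair hypothesis $g$ with $\Pr_{x\sim\mu}[g(x)\ne f(x)]\le\eps$.
\end{itemize}
\end{definition}

For $c=1$, soundness is Ilvento's condition for a learned submetric~\cite{ilvento}. Either property is easy to get alone. The zero metric is sound. The maximum of $d_f$ over all $f\in\F$ that look fair on the sample is complete, but the small errors of its many terms can add up and destroy soundness.

A surrogate can be used in place of $d$ in the framework of~\cite{fta}.

\begin{proposition}\label{prop:use}
Let $\rho$ be a $(c,\tau,\eps)$-surrogate for $d$ with respect to $\F$.
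\begin{enumerate}
\item There is one set of pairs, of measure at least $1-\eps$, on which every $\rho$-fair hypothesis $g$ satisfies $d_g\le cd+\tau$. In particular, for every $S\subseteq\X\times\X$ with $\mu^2(S)\ge\gamma$,
\[
\E[d_g\mid S]\le c\E[d\mid S]+\tau+\eps/\gamma .
\]
\item For every loss $\ell:\X\times[0,1]\to[0,1]$ and every $d$-fair $f\in\F$, some $\rho$-fair $g$ has $\E[\ell(x,g(x))]\le\E[\ell(x,f(x))]+\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, take the set $\{\rho\le cd+\tau\}$ and use $d_g\le\rho\le1$. For the second, take the $g$ given by completeness.
\end{proof}

At $c=1$, the displayed inequality is the metric multifairness condition of \cite{krr}, and it holds for \emph{all} large sets of pairs at once. Moreover, the unprotected pairs are fixed when $\rho$ is published. A vendor cannot choose them, even with unlimited computation and full knowledge of $d$.

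\subsection{Learning model}

\paragraph{Metric access.}
The learner knows $\F$ and receives independent \emph{metric samples} $(x,x',d(x,x'))$ with $(x,x')\sim\mu^2$. Expert judgments are the scarce resource, so we count only these and treat $\mu$ as known. We consider two variations. Section~\ref{sec:noise} allows the noisy samples of~\cite{krr}. In Section~\ref{sec:agnostic} the learner may choose which pairs to query, and it sees $\mu$ only through samples. Our main lower bound holds even for adaptive queries.

Some assumption on the distribution of pairs is needed. Suppose that pairs were instead uniform edges of the cube $\{0,1\}^n$, with $\mu$ uniform, $\F$ the $n$ coordinate functions, $\tau<1$ and $\eps<1/6$. A metric that is sound for $d=0$ is complete for at most an $\eps/(1-2\eps)<1/4$ fraction of $\F$. But for each $f\in\F$, a sample of $n/12$ edges distinguishes $0$ from $d_f$ with probability at most $1/12$. A learner that succeeds with probability $2/3$ would therefore need $\Omega(|\F|)$ samples, at any stretch.

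\paragraph{Measuring sample complexity.}
Let $K_{c,\tau}(\eps)$ be the infimum of all $K$ with the following property. For every $\X,\mu,\F$ there is a learner that takes at most $K\ln(3|\F|)$ metric samples and, for every metric $d$, outputs a $(c,\tau,\eps)$-surrogate with probability at least $2/3$.

\subsection{The main theorem}

For $j\ge3$, a \emph{$j$-layered graph} $G$ has disjoint finite vertex sets $V_0,\dots,V_{j-1}$, each weighted by a probability distribution, and edges only between $V_i$ and $V_{i+1\bmod j}$. The weight $\wt(e)$ of an edge is the product of the weights of its endpoints. A \emph{cycle} always means a cycle with one vertex in each layer. Let $t(G)$ be the probability that independent random vertices, one per layer, form a cycle. Let $\cost(G)$ be the least total weight of a set of edges that meets every cycle. The \emph{removal function} is
\[
R_k(\eps)=\sup\{1/t(G): G\text{ is $j$-layered for some }3\le j\le k,\ \cost(G)>\eps\},
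\]
with $R_2(\eps)=1$. Thus $t(G)<1/R_k(\eps)$ implies $\cost(G)\le\eps$ for graphs with at most $k$ layers.

Let $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$. We use the following known bounds, for fixed $k\ge3$ and small $\eps$:
\begin{equation}\label{eq:known}
(1/\eps)^{\Omega(\log(1/\eps))}\le R_3(\eps)\le R_k(\eps)\le\tow\big(\eps^{-O(1)}\big),
\qquad R_3(\eps)\le\tow\big(O(\log(1/\eps))\big).
\end{equation}
The lower bound is the construction of Ruzsa and Szemer\'edi~\cite{rs} from Behrend's sets~\cite{behrend}. The bound on $R_k$ is the usual regularity proof of the removal lemma \cite[Section~2.1]{cf}, run with a partition that refines the layers. The last bound is due to Fox~\cite{fox}. Vertex weights make no difference here. They can be approximated by rationals and simulated by copying vertices, and a removal set for the copies gives one of no greater weight for the original, by choosing a random copy of each vertex.

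Finally, define
\[
\varphi_{c,\tau}(j)=(j-2)\left(\frac cj+\tau\right),
\]
which is increasing for $j\ge2$. It is the length that soundness allows for a path of $j-2$ steps, each of true length $1/j$.

\begin{theorem}\label{thm:main}
For all $c\ge1$, $\tau>0$ and $\eps$, the quantity $K_{c,\tau}(\eps)$ is finite. Further, fix $c,\tau$ and an integer $k\ge2$ with $\varphi_{c,\tau}(k)<1<\varphi_{c,\tau}(k+1)$, and let $\eps\to0$. If $k=2$, then $K_{c,\tau}(\eps)=O(\eps^{-5})$. If $k\ge3$, then
\[
R_k\big(\eps^{\Omega(1)}\big)^{\frac1{k-2}-o(1)}\ \le\ K_{c,\tau}(\eps)\ \le\ R_k\big(\Omega(\eps)\big)^{1+o(1)} .
\]
For $k=3$, the argument $\eps^{\Omega(1)}$ can be replaced by $O(\eps\log(1/\eps))$.
\end{theorem}

The sample complexity is therefore polynomial in $1/\eps$ when $c+3\tau>3$ and superpolynomial when $c+3\tau<3$. For $2\le c<3$ and $\tau<1-c/3$, the theorem reads
\[
R_3\big(O(\eps\log(1/\eps))\big)^{1-o(1)}\le K_{c,\tau}(\eps)\le R_3\big(\Omega(\eps)\big)^{1+o(1)}.
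\]
Four-cycles enter below stretch $2$, five-cycles below stretch $5/3$, and so on. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\section{Learning a surrogate metric}\label{sec:learning}

In this section we fix $c\ge1$, $\tau>\tau'>0$ and integers $k,L\ge2$ such that
\begin{equation}\label{eq:params}
\varphi_{c,\tau'}(k+1)\ge1,\qquad 1/L\le\tau',\qquad \tau'+3c/L\le\tau .
\end{equation}

\begin{theorem}\label{thm:upper}
For every metric $d$, with probability at least $1-\beta$, Algorithm~1 outputs a $(c,\tau,\eps)$-surrogate $\rho$ from
\[
O\left(\frac{L}{\eps^5}\cdot R_k\Big(\frac{\eps}{32kL^k}\Big)\cdot\log\frac{|\F|}{\beta}\right)
\]
metric samples. For $x\ne x'$, the value $\rho(x,x')$ is read from a table indexed by the rounded predictions of at most $T$ members of $\F$ on $x$ and $x'$, where $T$ depends only on $k$, $L$ and $\eps$.
\end{theorem}

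For $c=3$ and $\tau\le1$ we may take $k=2$ and $L=O(1/\tau)$, so $O(\tau^{-1}\eps^{-5}\log(|\F|/\beta))$ samples suffice. For any $c\ge1$ we may take $\tau'=\tau/2$ and $k^2\ge1+4/\tau$, so $K_{c,\tau}(\eps)$ is always finite. If $\varphi_{c,\tau}(k+1)>1$, then \eqref{eq:params} holds for some $\tau'$ and $L$. This gives the upper bounds of Theorem~\ref{thm:main}, since for $k\ge3$ the factor $\eps^{-5}$ is absorbed by~\eqref{eq:known}.

The algorithm first builds a metric $s$ greedily from a few hypotheses that look fair. This metric is sound, and every fair member of $\F$ respects it, up to $1/L$, on \emph{most} pairs. The difficulty is to pass from most pairs to all pairs, since the violations of different hypotheses may together cover much of $\X\times\X$. The following lemma does so for all hypotheses simultaneously.

\begin{lemma}[Lipschitz removal]\label{lem:lip}
Let $(Y,\nu)$ be a finite probability space, and let $\sigma:Y\times Y\to\{0,\frac1L,\frac2L,\dots\}$ be symmetric and satisfy the triangle inequality. (It need not vanish on the diagonal.) For every $\zeta\in(0,1)$ there is a metric $\rho^*$ on $Y$ with $\Pr[\rho^*>c\sigma+\tau']\le\zeta$ such that every $f:Y\to[0,1]$ with
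\[
\Pr[d_f>\sigma]\le\delta^*(\zeta):=\frac{\zeta^2}{16\,R_k\big(\zeta/(4kL^k)\big)}
\]
agrees with a $\rho^*$-fair hypothesis outside a set of measure $\zeta$.
\end{lemma}

The metric $\rho^*$ is a shortest-path metric, taken after a few pairs are discarded. We must ensure that no remaining path is too short for the change in $f$ between its ends. A path with few steps that is too short forms a cycle together with $f$. Such cycles are rare, so a removal lemma destroys them. Along a path with $n$ steps we show that $f$ changes by at most $1+2/n$ times the total of $\sigma$, so for large $n$ the stretch and the additive slack cover the difference.

\begin{figure}[t]
\noindent\textbf{Algorithm 1:} Greedy selection and removal

\noindent\fbox{\parbox{0.97\textwidth}{
Let $\delta=\frac{\eps^2}{16}\,\delta^*(\eps/8)$ and $T=\lceil L/\delta\rceil$.
\begin{enumerate}
\item Draw $m=\lceil(2T/\eps)\ln(|\F|/\beta)\rceil$ metric samples. Let $\F_0$ be the set of $f\in\F$ with $d_f\le d$ on every sampled pair.
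\item Set $s\gets0$. While some $f\in\F_0$ has $\Pr[d_f>s+1/L]>\delta$, select $f$ and set $s\gets\max\{s,d_f\}$.
\item Let $f_1,f_2,\dots$ be the selected hypotheses. The \emph{type} of $x$ is the vector $(\lfloor Lf_i(x)\rfloor)_i$. For types $p,q$, let $\sigma(p,q)=(\|p-q\|_\infty+2)/L$.
\item Let $Y$ contain two copies $p^0,p^1$ of each type $p$ that occurs, each with half the measure of $p$, and put $\sigma(p^i,q^j)=\sigma(p,q)$. Obtain $\rho^*$ from Lemma~\ref{lem:lip} with $\zeta=\eps/8$.
\end{enumerate}
Output $\rho$, where $\rho(x,x)=0$ and $\rho(x,x')=\max_{i,j}\rho^*(p^i,q^j)$ for $x\ne x'$ of types $p,q$.
}}
\end{figure}

Appendix~\ref{app:upper} proves Lemma~\ref{lem:lip} and Theorem~\ref{thm:upper}.

\subsection{Noisy samples and metric multifairness}\label{sec:noise}

In the model of \cite{krr}, a sample reveals only a random value $\Delta\in[0,1]$ whose mean, given the pair, is $d(x,x')$. Our method then gives soundness on average over the sets in a collection $\C$.

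\begin{theorem}\label{thm:noise}
Let $\C$ be a collection of subsets of $\X\times\X$, each of measure at least $\gamma$, and let $T$ be as in Algorithm~1. From $O\big(T^2\eps^{-2}(T\log(2|\F|)+\log(|\C|/\beta))\big)$ noisy samples one can learn a metric $\rho$ that, with probability at least $1-\beta$, is complete and satisfies
\[
\E[\rho\mid S]\le c\E[d\mid S]+\tau+c\eps/\gamma\qquad\text{for all }S\in\C .
\]
\end{theorem}

At $c=1$, every $\rho$-fair hypothesis is thus metric multifair for $\C$. Multifairness can be enforced for all vendors and losses by publishing one ordinary metric. The proof is in Appendix~\ref{app:noise}.

\section{Reducing stretch 3 to agnostic learning}\label{sec:agnostic}

Algorithm~1 searches over $\F$. At stretch $3$, with metric queries, the search can be replaced by learning. The reduction in \cite{krr} uses a learner for sets of pairs; ours uses a learner for sets of individuals.

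Let $\HH$ consist of the sets $\{f\ge\theta\}$ and $\{f\le\theta\}$ for $f\in\F$ and $\theta\in\mathbb{R}$. An \emph{agnostic learner} for $\HH$ with accuracy $\alpha$ receives examples $(x,y(x))$, where $x\sim\mu$ and $y:\X\to[-1,1]$ is arbitrary. With high probability it returns an efficiently decidable set $S$, not necessarily in $\HH$, such that
\[
\E[y\mathbf 1_S]\ge\max_{H\in\HH}\E[y\mathbf 1_H]-\alpha .
\]

\begin{theorem}\label{thm:efficient}
Let $\tau\in(0,1)$. There is an algorithm that, for every metric $d$, outputs a $(3,\tau,\eps)$-surrogate $\rho$ with probability at least $1-\beta$. It makes $\tilde O(\eps^{-4}\tau^{-2})$ calls to an agnostic learner for $\HH$ with accuracy $\tilde\Omega(\eps^6\tau^2)$, and one metric query per labeled example. Its running time, and the time to evaluate $\rho$, are polynomial in $1/\eps$, $1/\tau$, $\log(1/\beta)$ and the running time of the learner. Given a $d$-fair $f\in\F$ as a black box, the hypothesis $g$ promised by completeness can also be evaluated in polynomial time.
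\end{theorem}

The algorithm draws a small panel of individuals. It cannot learn the ball around a panelist. Instead it learns a set that nearly avoids the ball and nearly contains each member of $\HH$ that avoids the ball.

\begin{proof}
Let $L=\lceil2/\tau\rceil$, $n=\lceil(4/\eps)\ln(12/(\eps\beta))\rceil$ and $\eta=1/\lceil52n^2L/\eps\rceil$. Draw a panel of $n$ individuals from $\mu$. We allow total failure probability $\beta/3$ for the calls to the learner, and $\beta/3$ for the quantile estimates below.

\emph{Distances to the panel.}
For a panelist $a$ and $j\in\{1,\dots,L\}$, let $B=\{x:d(a,x)<j/L\}$. Start from $Z=\emptyset$ and repeat the following $1/\eta$ times. Call the learner with accuracy $\eta^2$ and labels $-1$ on $B$, $\eta$ outside $B\cup Z$, and $0$ elsewhere. Then add its output to $Z$. Each label costs one metric query. Call the final set $Z_{a,j}$.

Let $H\in\HH$ be disjoint from $B$; the empty set is one such $H$. If round $i$ returns $S_i$ and adds measure $m_i$ to $Z\setminus B$, then
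\[
\eta m_i-\mu(S_i\cap B)\ge\eta\,\mu(H\setminus Z_{a,j})-\eta^2 .
\]
Summing over the rounds and using $\sum_im_i\le1$ gives
\begin{equation}\label{eq:cover}
\mu(Z_{a,j}\cap B)+\mu(H\setminus Z_{a,j})\le2\eta .
\end{equation}
Put $Z_{a,0}=\X$ and $u_a(x)=(1+\max\{j:x\in Z_{a,j}\})/L\le2$. If $f\in\F$ is $d$-fair, then $\{f\ge f(a)+j/L\}$ and $\{f\le f(a)-j/L\}$ are disjoint from $B$. So \eqref{eq:cover} gives:
\begin{enumerate}
\item[(i)] $u_a(x)\le d(a,x)+1/L$ outside a set of measure $2L\eta$;
\item[(ii)] for each $d$-fair $f\in\F$, $|f(x)-f(a)|\le u_a(x)$ outside a set of measure $4L\eta$.
\end{enumerate}

\emph{Distances within the panel.}
For each pair of panelists, let $D_0(a,b)$ be the empirical $10L\eta$-quantile of $u_a+u_b$. With polynomially many unlabeled samples,
\[
\mu\{u_a+u_b\le D_0(a,b)\}\ge9L\eta,\qquad\mu\{u_a+u_b<D_0(a,b)\}\le11L\eta .
\]
By (ii) and the first inequality, each $d$-fair $f\in\F$ has a point $x$ with $|f(a)-f(b)|\le u_a(x)+u_b(x)\le D_0(a,b)$. Let $D$ be the shortest-path distance for the lengths $D_0$, with $D(a,a)=0$. Then $|f(a)-f(b)|\le D(a,b)$ as well.

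Call $x$ an \emph{outlier} if $u_a(x)+u_b(x)<D_0(a,b)$ for some pair $a,b$. Outliers have measure at most $11n^2L\eta$. For each outlier, reset $u_a(x)=2$ for all $a$. This preserves (ii), and now
\begin{equation}\label{eq:noshortcut}
D(a,b)\le u_a(x)+u_b(x)\qquad\text{for all }a,b,x .
\end{equation}
Set $\rho(x,x)=0$ and, for $x\ne x'$,
\[
\rho(x,x')=\min\Big\{1,\ \min_{a,b}\big(u_a(x)+D(a,b)+u_b(x')\big)\Big\}.
\]
The triangle inequality follows by applying \eqref{eq:noshortcut} at the middle point.

\emph{Completeness.}
Let $f\in\F$ be $d$-fair. By \eqref{eq:noshortcut}, for each $x$ the intervals $[f(a)-u_a(x),f(a)+u_a(x)]$ intersect pairwise. Each also meets $[0,1]$, so they have a common point in $[0,1]$. Let $g(x)$ be the one closest to $f(x)$. Then $|g(x)-g(x')|\le u_a(x)+D(a,b)+u_b(x')$ for all $a,b$, so $g$ is $\rho$-fair. By (ii), $g=f$ outside a set of measure $4nL\eta\le\eps$.

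\emph{Soundness.}
Let $r(x)$ be the least radius at which the closed $d$-ball around $x$ has measure at least $\eps/4$. The panel misses this ball with probability at most $\eps\beta/12$. By Markov's inequality, with probability at least $1-\beta/3$, the points whose balls are missed have measure at most $\eps/4$. Also, $\Pr[d(x,x')<r(x)]\le\eps/4$. Finally, the points that are outliers or violate (i) for some panelist have measure at most $13n^2L\eta\le\eps/4$; we exclude this for both $x$ and $x'$. Hence all but an $\eps$-fraction of pairs have a panelist $a$ with $d(a,x)\le d(x,x')$ and
\[
\rho(x,x')\le u_a(x)+u_a(x')\le d(a,x)+d(a,x')+2/L\le3d(x,x')+\tau .\qedhere
\]
\end{proof}

\section{Hardness of learning surrogate metrics}\label{sec:hardness}

We now show that removal lemmas cannot be avoided: every learner with stretch below $3$ and small $\tau$ proves one.

\begin{theorem}\label{thm:lower}
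Let $k\ge3$ and $\varphi_{c,\tau}(k)<1$. There is a constant $\kappa=\kappa(k)>0$ such that, for every $a\in(0,1)$ and all sufficiently small $\eps$, the following holds. There are a number $Q\ge R_k(\eps^\kappa)$ and an instance $(\X,\mu,\F)$ with $\ln(3|\F|)\le2Q^a$ on which learning a $(c,\tau,\eps)$-surrogate with probability $2/3$ requires at least
\[
\frac{\eps^3}{42k}\,Q^{1/(k-2)}
\]
metric queries, even adaptive ones. For $k=3$ one can take $Q\ge R_3(C\eps\log(1/\eps))$, where $C$ is an absolute constant.
\end{theorem}

By \eqref{eq:known}, $Q$ is superpolynomial in $1/\eps$, so $K_{c,\tau}(\eps)\ge Q^{1/(k-2)-2a}$ for small $\eps$. Since $a$ is arbitrary, this gives the lower bounds of Theorem~\ref{thm:main}. It also rules out every query bound that is polynomial in $1/\eps$ and $\log|\F|$. The proof, in Appendix~\ref{app:lower}, has two steps.

\paragraph{From graphs to metrics.}
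Take a layered graph whose cycles are rare but costly to remove. The vertices of one layer become hypotheses, and all other vertices become individuals. The true metric is the maximum of $d_f$ over a random list of hypotheses, and it makes almost all edges short. A learner with few queries cannot tell whether one more hypothesis is on the list, so its output must be complete for many hypotheses. Each cycle is a path of edges whose two ends receive the predictions $0$ and $1$ from one hypothesis. The learner must lengthen an edge of the path or give up the prediction at an end. These choices remove the cycles cheaply.

\paragraph{Keeping the class small.}
A graph that is extremal for the removal lemma could be so large that $\log|\F|$ exceeds the query bound just obtained. We show that, at a suitable scale, the layer of hypotheses can be subsampled while the cycles stay costly to remove.

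\section{Related works and discussion}

Our question and access model come from Kim, Reingold and Rothblum~\cite{krr}. The closest later work is that of Ilvento~\cite{ilvento}, who introduced submetrics and built them from distances to random representatives, combined by taking maxima. Her generalization results assume that the balls of $d$ around the representatives are PAC-learnable, and they preserve distances under density conditions on $d$. We borrow representatives and maxima from her work. We assume nothing about $d$, and we preserve optimal utility for every loss. Her algorithms use mostly comparison queries, which we do not study. Gillen \emph{et al.}~\cite{gillen}, Mukherjee \emph{et al.}~\cite{mukherjee} and, recently, Olson \emph{et al.}~\cite{olson} learn Mahalanobis metrics. Dwork \emph{et al.}~\cite{dirs} use the fact that fair classifiers induce metrics to extract coarse metrics, inefficiently, from an oracle that judges whole classifiers.

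Rothblum and Yona~\cite{ry}, Jung \emph{et al.}~\cite{jung} and Bechavod \emph{et al.}~\cite{bjw} learn approximately fair predictors without structural assumptions on the metric. Their guarantees concern predictors built from the hypothesis class, and the violated pairs depend on the predictor. A surrogate constrains all predictors on the same pairs. This is the source of its cost: if vendors are allowed to violate the published metric on a few pairs of their own choosing, then the first two steps of Algorithm~1 already suffice, with no stretch and polynomially many samples. The aim of serving many losses with one learned object comes from omniprediction~\cite{omni,hu}.

Several of our tools have precedents. The factor $3$ for routing through random landmarks appears in the work of Kleinberg, Slivkins and Wexler~\cite{ksw}. The asymmetric labels in Section~\ref{sec:agnostic} follow the reduction from reliable to agnostic learning of Kalai, Kanade and Mansour~\cite{kkm}. The symmetry argument in Lemma~\ref{lem:reduction} is in the style of the sampling lemma of G\"artner and Welzl~\cite{gw}. Ruzsa--Szemer\'edi graphs are known to give lower bounds for testing triangle-freeness~\cite{alon}, and to govern the size of matching covers~\cite{gkk}. The latter result suggested their relevance here. Lemma~\ref{lem:small} is related in spirit to results that estimate the distance to a graph property from few queries, most recently that of Carenini and Seth~\cite{cs}.

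Our results have limits. Predictions are real numbers, rather than distributions over many outcomes. The utility benchmark consists of the $d$-fair members of $\F$, whereas \cite{krr} compete with the larger set of multifair members. Below stretch $3$, we reduce the sample complexity to the functions $R_k$ but do not determine their growth, and for $k\ge4$ a polynomial gap remains between our bounds. At stretch $3$ we have not optimized the exponents. The algorithm of Section~\ref{sec:agnostic} needs only a panel and a standard classification routine, so it is a natural candidate for experiments.

\appendix

\section{Analysis of Algorithm 1}\label{app:upper}

\paragraph{Overview of analysis.}
We first turn cycle removal into a statement about paths that holds for all pairs of endpoint sets at once. We deduce Lemma~\ref{lem:lip} from it, and then prove Theorems~\ref{thm:upper} and~\ref{thm:noise}.

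\subsection{Removing paths for all endpoint sets}

Let $(Y,\nu)$ be a finite probability space, let $1\le n\le k-2$ and $\alpha\in(0,1)$, and let $G_1,\dots,G_n\subseteq Y\times Y$. A \emph{path from $A$ to $B$} is a sequence $(z_0,\dots,z_n)$ with $z_0\in A$, $z_n\in B$ and $(z_{i-1},z_i)\in G_i$ for all $i$. Call $(A,B)$ \emph{thin} if these paths have $\nu^{n+1}$-measure less than $1/R_k(\alpha)$.

\begin{lemma}\label{lem:paths}
There is a set $E\subseteq Y\times Y$ with $\nu^2(E)\le k\alpha$ that has the following property. For every thin pair $(A,B)$ there is $Z\subseteq Y$ with $\nu(Z)\le k\alpha$ such that every path from $A\setminus Z$ to $B\setminus Z$ has a step in $E$.
\end{lemma}
\begin{proof}
Let $W$ be the set of thin pairs, which is finite and nonempty. A \emph{plan} consists of sets $E_1,\dots,E_n\subseteq Y\times Y$ and, for each $w=(A,B)\in W$, sets $Z_w,Z'_w\subseteq Y$. We require that every path from $A$ to $B$ starts in $Z_w$, or ends in $Z'_w$, or has its $i$th step in $E_i$ for some $i$. The \emph{price} of the plan at $w$ is $\sum_i\nu^2(E_i)+\nu(Z_w)+\nu(Z'_w)$.

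Given a distribution on $W$, form an $(n+2)$-layered graph from $n+1$ copies of $Y$ and the layer $W$. Join consecutive copies by $G_1,\dots,G_n$, and join $(A,B)$ to $A$ in the first copy and to $B$ in the last. Its cycle density is less than $1/R_k(\alpha)$, so its cost is at most $\alpha$. That is, some plan has average price at most $\alpha$. By the minimax theorem, there is a random plan whose expected price is at most $\alpha$ at every $w$.

Put a pair in $E$ if, for some $i$, it lies in $E_i$ with probability at least $1/k$. Given $w$, put a point in $Z$ if it lies in $Z_w$ with probability at least $1/k$, or in $Z'_w$ with probability at least $1/k$. Markov's inequality gives both measure bounds. For each path from $A$ to $B$, one of $n+2\le k$ events always occurs, so one of them has probability at least $1/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}

Let $\eta=\zeta/4$, $\alpha=\zeta/(4kL^k)$ and $\delta^*=\delta^*(\zeta)$. Then $\delta^*\le\zeta^2/16$ and $\delta^*<1/R_k(\alpha)$.

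\paragraph{The metric.}
Let $r(x)$ be the least number such that $\nu\{y:\sigma(x,y)\le r(x)\}\ge\eta$. Then $\nu\{y:\sigma(x,y)<r(x)\}<\eta$.

A \emph{pattern} is a sequence $(j_1,\dots,j_n)\in\{0,\dots,L-1\}^n$ with $1\le n\le k-2$. There are at most $L^{k-1}$ patterns, and none if $k=2$. For each pattern, apply Lemma~\ref{lem:paths} with $G_i=\{\sigma=j_i/L\}$. Call a pair $(x,x')$ \emph{kept} if neither it nor its reverse lies in any of the resulting sets $E$, and
\[
\sigma(x,x')\ge\max\{r(x),r(x')\}.
\]
The pairs that are not kept have measure at most $2k\alpha L^{k-1}+2\eta\le\zeta$.

Give each kept pair the length $c\sigma+\tau'$. Let $\rho^*$ be the shortest-path distance along kept pairs, truncated at $1$. This is a metric, and $\rho^*\le c\sigma+\tau'$ on kept pairs.

\paragraph{The exceptional set.}
Fix $f$ with $\Pr[d_f>\sigma]\le\delta^*$. Define
\begin{align*}
\hi(x)&=\min\{v:\nu\{y:f(y)+\sigma(x,y)\le v\}\ge\eta/2\},\\
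\lo(x)&=\max\{v:\nu\{y:f(y)-\sigma(x,y)\ge v\}\ge\eta/2\}.
\end{align*}
These functions have three properties.
\begin{enumerate}
\item[(a)] Each changes by at most $\sigma(x,x')$ between $x$ and $x'$. Indeed, $|\sigma(x,y)-\sigma(x',y)|\le\sigma(x,x')$ for every $y$.
\item[(b)] $\hi(x)-\lo(x)\le2r(x)$ for every $x$. Indeed, the sets $\{y:f(y)+\sigma(x,y)<\hi(x)\}$ and $\{y:f(y)-\sigma(x,y)>\lo(x)\}$ each have measure less than $\eta/2$. So some $y$ with $\sigma(x,y)\le r(x)$ lies in neither.
\item[(c)] $\lo(x)\le f(x)\le\hi(x)$ outside a set of measure $2\delta^*/\eta\le\zeta/2$. Indeed, if either inequality fails, then $d_f(x,y)>\sigma(x,y)$ for a set of $y$ of measure at least $\eta/2$.
\end{enumerate}

Next take a pattern with sum $J$ and an integer $b\in\{0,\dots,L-1\}$. Let
\[
A=\{f\le b/L\},\qquad B=\{f>(b+J)/L\}.
\]
A path from $A$ to $B$ with this pattern has $\sigma(z_0,z_n)\le J/L<d_f(z_0,z_n)$. Such paths have measure at most $\delta^*$, so $(A,B)$ is thin, and Lemma~\ref{lem:paths} supplies a set $Z$. Let $Z_f$ be the union of these sets, over all patterns and all $b$, together with the set in (c). Then $\nu(Z_f)\le k\alpha L^k+\zeta/2<\zeta$.

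\paragraph{No kept path is too short.}
Let $x,y\notin Z_f$ with $D:=f(y)-f(x)>0$, and let $x=z_0,\dots,z_n=y$ be a path of kept pairs. Write $\Sigma=\sum_i\sigma(z_{i-1},z_i)$. We claim that its length $c\Sigma+n\tau'$ is at least $D$. Since $D\le1$, we may assume that $\sigma<1$ on every step.

Suppose that $n\le k-2$. Then the path has a pattern, with sum $J=L\Sigma$. If $D>\Sigma+1/L$, then $b=\lceil Lf(x)\rceil$ satisfies $f(x)\le b/L$ and $f(y)>(b+J)/L$; in particular $b<L$. The path then runs from $A\setminus Z$ to $B\setminus Z$ with no step in $E$, contrary to Lemma~\ref{lem:paths}. Hence $D\le\Sigma+1/L\le c\Sigma+n\tau'$.

Suppose that $n\ge k-1$. Let $z$ be an endpoint of a step on which $\sigma$ is smallest. That step is kept, so $r(z)\le\Sigma/n$. By (c), (a) and (b) in turn,
\[
D\le\hi(y)-\lo(x)\le\Sigma+\hi(z)-\lo(z)\le\frac{n+2}{n}\,\Sigma .
\]
Using $D\le1$, the monotonicity of $\varphi_{c,\tau'}$ and \eqref{eq:params},
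\[
c\Sigma+n\tau'\ge D\left(\frac{cn}{n+2}+n\tau'\right)=D\,\varphi_{c,\tau'}(n+2)\ge D .
\]
This proves the claim, so $d_f\le\rho^*$ on $Y\setminus Z_f$. The McShane extension~\cite{mcshane}
\[
g(z)=\min\Big\{1,\ \min_{x\notin Z_f}\big(f(x)+\rho^*(x,z)\big)\Big\}
\]
is $\rho^*$-fair and agrees with $f$ outside $Z_f$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Each selection in Step~2 raises $\E[s]$ by more than $\delta/L$. Since $s\le1$, at most $T$ hypotheses are selected. The sample bound and the description of $\rho$ follow from the definitions, as $\delta=\eps^4/\big(2^{14}R_k(\eps/(32kL^k))\big)$.

View $\sigma$ as a function of individuals through their types. Rounding changes each difference $|f_i(x)-f_i(x')|$ by at most $1/L$, so
\begin{equation}\label{eq:sigma}
s+1/L\le\sigma\le s+3/L .
\end{equation}
The function $\sigma$ on $Y$ satisfies the hypotheses of Lemma~\ref{lem:lip}. The output is a metric, because $\rho^*(p^i,q^j)\le\rho^*(p^i,o^0)+\rho^*(o^0,q^j)$ for every intermediate type $o$.

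\paragraph{Fairness analysis.}
If $\rho>c\sigma+\tau'$ on a pair of types, then $\rho^*>c\sigma+\tau'$ on one of its four copies. By \eqref{eq:sigma} and \eqref{eq:params},
\begin{equation}\label{eq:rhos}
\Pr[\rho>cs+\tau]\le\Pr[\rho>c\sigma+\tau']\le4\cdot\eps/8=\eps/2 .
\end{equation}
A hypothesis with $\Pr[d_f>d]>\eps/(2T)$ belongs to $\F_0$ with probability at most $e^{-m\eps/(2T)}\le\beta/|\F|$. So with probability at least $1-\beta$ there is no such hypothesis in $\F_0$. In that case $\Pr[s>d]\le\eps/2$, and \eqref{eq:rhos} gives soundness.

\paragraph{Utility analysis.}
Let $f\in\F$ be $d$-fair. Then $f\in\F_0$, so $\Pr[d_f>\sigma]\le\delta$ by the stopping rule and \eqref{eq:sigma}. Define $f^*$ on $Y$ by the lower and upper quantiles of $f$ within each type:
\[
f^*(p^0)=\min\{v:\mu(f\le v\mid p)\ge\eps/4\},\qquad
f^*(p^1)=\max\{v:\mu(f\ge v\mid p)\ge\eps/4\}.
\]
Then $f^*(p^0)\le f^*(p^1)$, and $f$ lies between these values on all but an $\eps/2$-fraction of type $p$.

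Suppose that $d_{f^*}>\sigma$ on some copy of $(p,q)$. Then $f^*(q^1)-f^*(p^0)$ or $f^*(p^1)-f^*(q^0)$ exceeds $\sigma(p,q)$. So $d_f>\sigma$ on at least an $\eps^2/16$-fraction of the pairs of types $(p,q)$. It follows that
\[
\Pr[d_{f^*}>\sigma]\le16\delta/\eps^2=\delta^*(\eps/8).
\]
By Lemma~\ref{lem:lip}, some $\rho^*$-fair $g^*$ agrees with $f^*$ outside a set of measure $\eps/8$.

For $x$ of type $p$, let $g(x)$ be the point closest to $f(x)$ in the interval with endpoints $g^*(p^0)$ and $g^*(p^1)$. For $x\ne x'$ of types $p,q$,
\[
|g(x)-g(x')|\le\max_{i,j}|g^*(p^i)-g^*(q^j)|\le\rho(x,x'),
\]
so $g$ is $\rho$-fair. The types with a copy on which $g^*\ne f^*$ have measure at most $\eps/4$. Hence $\Pr[g\ne f]\le\eps/4+\eps/2<\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

We change only Step~1. A list $h_1,h_2,\dots$ of at most $T$ members of $\F$ partitions each $S\in\C$ into \emph{cells}, according to the first index $i$ that maximizes $d_{h_i}(x,x')$. Over all lists and all $S$, there are at most $|\C|T^2|\F|^T$ cells. Let $\xi=\eps/(4T)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, the empirical mean of $\mathbf 1_P\cdot(d_f-\Delta)$ is within $\xi$ of $\E[\mathbf 1_P(d_f-d)]$ for all cells $P$ and all $f\in\F$.

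Let $\F_0$ consist of the $f$ for which all these empirical means are at most $\xi$. It contains every $d$-fair member of $\F$, so the proof of completeness is unchanged. Each $f\in\F_0$ has $\E[\mathbf 1_P(d_f-d)]\le2\xi$ for every cell $P$. On each cell of the selected list, $s$ equals a single $d_{f_i}$. Summing over these cells gives $\E[\mathbf 1_S(s-d)]\le2T\xi=\eps/2$, which also holds if nothing was selected. Together with \eqref{eq:rhos},
\[
\E[\rho\mid S]\le c\E[s\mid S]+\tau+\frac{\eps}{2\gamma}\le c\E[d\mid S]+\tau+\frac{(c+1)\eps}{2\gamma}.
\]
Since $c\ge1$, the theorem follows.\qed

\section{Hardness for surrogate metrics}\label{app:lower}

We may assume that all vertices have positive weight, since discarding the others changes neither $t(G)$ nor $\cost(G)$. In a $j$-layered graph, write $W=V_{j-1}$ for the last layer, and call an edge \emph{inner} if it does not touch $W$.

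\subsection{From graphs to metrics}

\begin{lemma}\label{lem:reduction}
Let $G$ be $j$-layered, with $\varphi_{c,\tau}(j)<1$ and $\cost(G)>3j^3\eps$. There is an instance $(\X,\mu,\F)$ with $|\F|\le|W|$ on which the following holds. If a learner makes at most $q\ge1$ adaptive queries and, for every metric, outputs a $(c,\tau,\eps)$-surrogate with probability at least $2/3$, then
\[
q>\frac{\eps^3}{7j}\,t(G)^{-1/(j-2)} .
\]
\end{lemma}
\begin{proof}
Let $n=j-2$ and $\theta=(t(G)/\eps)^{1/n}$. Let $\X=V_0\cup\dots\cup V_n$, and let $\mu$ be the average of the $n+1$ layer distributions.

\emph{The hypotheses.}
For $w\in W$, let $S_0(w)$ be the neighborhood of $w$ in $V_0$. For $i=1,\dots,n$, let $S_i(w)$ consist of the vertices of $V_i$ whose neighbors in $S_{i-1}(w)$ have total weight more than $\theta$. For $v\in V_i$, define
\[
f_w(v)=\begin{cases}i/j&\text{if }v\in S_i(w),\\ (i+2)/j&\text{otherwise.}\end{cases}
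\]
Let $\F=\{f_w:w\in W\}$. We record two facts.
\begin{enumerate}
\item[(a)] $d_{f_w}=1/j$ on all inner edges, except those from some $S_{i-1}(w)$ to $V_i\setminus S_i(w)$. The exceptions have total weight at most $n\theta$.
\item[(b)] The edges $wv$ with $v\in S_n(w)$ have total weight at most $t(G)/\theta^n=\eps$. Indeed, by induction on $i$, the sequences $(v_0,\dots,v_{i-1})$ that form a path from $S_0(w)$ to a given $v\in S_i(w)$ have measure at least $\theta^i$.
\end{enumerate}
Suppose that some learner has $q\le\eps^3t(G)^{-1/n}/(7j)$, so that $q\le\eps^2/(7j\theta)$. Let $T=\lceil6q/\eps\rceil\le7q/\eps$. Then $Tn\theta\le\eps$.

\emph{The metric.}
Draw $w_1,\dots,w_T$ independently from $W$. Let $d=\max_id_{f_{w_i}}$, and let $d^{(i)}$ be the same maximum without its $i$th term. All of these are metrics, and each $f_{w_i}$ is $d$-fair.

Run the learner on $d$. Call $i$ \emph{pivotal} if $d^{(i)}\ne d$ on some queried pair. A pair makes at most one index pivotal, namely its unique maximizer if it has one. By symmetry, $T$ is pivotal with probability at most $q/T\le\eps/6$. Call $w$ \emph{hidden} if
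\[
\Pr[T\text{ is pivotal}\mid w_T=w]\le1/6 .
\]
By Markov's inequality, the vertices of $W$ that are not hidden have total weight at most $\eps$.

Let $\rho$ be the output of the learner on $d^{(T)}$, with the same random coins. Then $\rho$ is independent of $w_T$, and it equals the output on $d$ whenever $T$ is not pivotal.

Call an inner edge \emph{long} if $\rho>c/j+\tau$ on it. Call $\rho$ \emph{tight} if the long edges have total weight at most $j^2\eps$. If $\rho$ is sound for $d$, then it is tight. Indeed, the inner edges with $d>1/j$ have weight at most $Tn\theta\le\eps$ by (a), and those with $\rho>cd+\tau$ have weight at most $(n+1)^2\eps$.

For each $\rho$ and $w$, fix a $\rho$-fair hypothesis $g_w$ with $\Pr[g_w\ne f_w]\le\eps$, if there is one. Let $w$ be hidden. Conditioned on $w_T=w$, the metric $\rho$ is a surrogate for $d$ with probability at least $2/3-1/6$. Since $\rho$ is independent of $w_T$, we get the unconditional bound
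\begin{equation}\label{eq:half}
\Pr[\rho\text{ is tight and }g_w\text{ exists}]\ge1/2 .
\end{equation}

\emph{Removing the cycles.}
For an inner edge $e$, and for an edge $wv$ with $w\in W$, let
\[
y(e)=\Pr[\rho\text{ is tight and }e\text{ is long}],\qquad
y(wv)=\Pr[g_w\text{ exists and }g_w(v)\ne f_w(v)].
\]
Summed over all edges, $\sum_e\wt(e)y(e)\le j^2\eps+(n+1)\eps\le(j^2+j)\eps$.

Consider a cycle $(v_0,\dots,v_n,w)$ with $w$ hidden and $v_n\notin S_n(w)$. Then $f_w(v_0)=0$ and $f_w(v_n)=1$. If $g_w$ exists and agrees with $f_w$ at both points, then
\[
\sum_{i=1}^n\rho(v_{i-1},v_i)\ge\rho(v_0,v_n)\ge1>\varphi_{c,\tau}(j)=n(c/j+\tau),
\]
so some inner edge of the cycle is long. By \eqref{eq:half}, the values of $y$ on the $j$ edges of the cycle therefore sum to at least $1/2$.

Delete the edges with $y\ge1/(2j)$, the edges in (b), and the edges from $V_0$ to vertices of $W$ that are not hidden. No cycle survives. The deleted weight is at most $2j(j^2+j)\eps+2\eps\le3j^3\eps$, because $j\ge3$. This contradicts the assumption on $\cost(G)$.
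\end{proof}

\subsection{Keeping the class small}

\begin{lemma}\label{lem:small}
Fix $k\ge3$ and $a\in(0,1)$, and let $\chi>0$ be sufficiently small. Let $h\ge1$ be an integer with $R_k(\chi/2)\le\tow(h)$, and let $\eps\le\chi/(16k^4h)$. Then there are $Q\ge R_k(\chi)$ and a graph $G'$ with at most $k$ layers and last layer $W'$ such that
\[
\cost(G')>3k^3\eps,\qquad t(G')\le6/Q,\qquad|W'|\le3\eps^{-2}\exp(Q^a).
\]
\end{lemma}
\begin{proof}
\emph{Choosing a scale.}
Let $\gamma=\chi/(4h)\ge4k^4\eps$. For $i=0,\dots,2h$, let $\chi_i=\chi/2+i\gamma$ and $Q_i=R_k(\chi_i)$. All the $Q_i$ are at least $R_k(\chi)$, which is large by \eqref{eq:known}. Suppose that $Q_i>\exp(Q_{i+1}^a)$ for every $i<2h$. Then $Q_i>\exp(\exp(aQ_{i+2}^a))\ge2^{Q_{i+2}}$ for $i\le2h-2$, so $Q_0>\tow(h)$, a contradiction. Hence for some $i$, the number $Q=Q_{i+1}$ satisfies $Q_i\le\exp(Q^a)$. By the definition of $R_k$, there is a graph $G$ with at most $k$ layers such that $\cost(G)>\chi_{i+1}$ and $t(G)\le2/Q$.

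\emph{A bounded packing of cycles.}
Let $\Lambda=2Q_i$. Consider functions $\omega$ from the product of the layers to $[0,\Lambda]$ that vanish except on cycles. For an edge $e$, let $\load(e)$ be the conditional expectation of $\omega$ given the two endpoints of $e$. Among the functions whose loads are all at most $1$, choose one that maximizes $M=\E[\omega]$.

Between any two consecutive layers, $\sum_e\wt(e)\load(e)=M$. So $M\le1$, and the edges of load exactly $1$ have total weight at most $kM$. Delete them. By maximality, $\omega=\Lambda$ on every remaining cycle. The remaining graph thus has cycle density at most $M/\Lambda<1/Q_i$, and so it has cost at most $\chi_i$. Hence $\chi_{i+1}<kM+\chi_i$, which gives
\[
M>\gamma/k\ge4k^3\eps .
\]

\emph{Subsampling.}
Let $N=\lceil\Lambda/\eps^2\rceil\le3\eps^{-2}\exp(Q^a)$. Form $G'$ from $G$ by replacing $W$ with $N$ independent draws from $W$, treated as distinct vertices of weight $1/N$. Let $M'$ and $\load'$ be the mean and the loads of $\omega$ in $G'$.

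The loads of edges that touch $W'$ are unchanged. The number $M'$, and $\load'(e)$ for each inner edge $e$, is an average of $N$ independent variables in $[0,\Lambda]$, with mean $M\le1$ or $\load(e)\le1$ respectively. Each such average has variance at most $\Lambda/N\le\eps^2$. Hence
\[
\mathrm{err}=|M'-M|+\sum_{e\text{ inner}}\wt(e)\,|\load'(e)-\load(e)|
\]
has expectation at most $k\eps$. Also, $\E[t(G')]=t(G)$. By Markov's inequality, some outcome has both $\mathrm{err}\le3k\eps$ and $t(G')\le3t(G)\le6/Q$.

Fix this outcome. If a set of edges $E$ meets every cycle of $G'$, then $M'\le\sum_{e\in E}\wt(e)\load'(e)$. Since the original loads are at most $1$, the weight of $E$ is at least $M-\mathrm{err}>4k^3\eps-3k\eps\ge3k^3\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\chi=\eps^\kappa$. By \eqref{eq:known} we may take $h=\chi^{-O(1)}$, with an exponent that depends only on $k$. If $\kappa=\kappa(k)$ is small enough, then $\eps\le\chi/(16k^4h)$ for all small $\eps$. For $k=3$ we may instead take $h=O(\log(1/\eps))$ with $R_3(\eps)\le\tow(h)$, and $\chi=16k^4h\eps$. This choice is valid because $\chi/2\ge\eps$.

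Let $Q$ and $G'$ be given by Lemma~\ref{lem:small}, and let $j\le k$ be the number of layers of $G'$. Then $\varphi_{c,\tau}(j)\le\varphi_{c,\tau}(k)<1$ and $\cost(G')>3j^3\eps$, so Lemma~\ref{lem:reduction} applies. Its instance satisfies
\[
\ln(3|\F|)\le Q^a+\ln(9/\eps^2)\le2Q^a
\]
for small $\eps$, because $Q$ is superpolynomial in $1/\eps$. On this instance, every learner needs more than
\[
\frac{\eps^3}{7j}\,t(G')^{-1/(j-2)}\ge\frac{\eps^3}{7k}\left(\frac Q6\right)^{1/(k-2)}\ge\frac{\eps^3}{42k}\,Q^{1/(k-2)}
\]
queries. A learner that knows $\mu$ can simulate each random sample with one query, so the bound also holds for metric samples.\qed

\end{document}
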